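# Sweeping Processes and Reflected Young Equations under the Constant Rank Constraint Qualification

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies the sweeping process over a moving set described by finitely many $C^3$ equations and inequalities, for continuous inputs of finite $p$-variation with $1\le p<2$. We prove that the constant rank constraint qualification (CRCQ) alone makes the process locally well posed, as long as the set keeps points near the reference point. For a given motion of the set, the solution is a locally Lipschitz function of the initial point and the forcing, in the $p$-variation norm. Consequently, Young differential equations with $C^2$ coefficients and normal reflection have at most one solution on sets satisfying the CRCQ, and exactly one if the sets are compact and move continuously. For inequalities with nonzero active gradients and moving right-hand sides, the CRCQ is also necessary for the Lipschitz estimate. The Mangasarian-Fromovitz condition cannot replace it: on a set defined by two convex quadratic inequalities with a Slater point, a linear reflected equation can have two solutions, although its driver is Hölder continuous with every exponent less than one.

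**Keywords** Constant rank constraint qualification · sweeping process · Skorokhod problem · $p$-variation · reflected Young equation

## 1 Introduction

Let $I$ and $J$ be disjoint finite index sets, let $f_i:\mathbb R^n\times\mathbb R^m\to\mathbb R$ be of class $C^3$ for $i\in I\cup J$, and put

$$S(u)=\{x\in\mathbb R^n\mid f_i(x,u)\le0,\ i\in I,\quad f_i(x,u)=0,\ i\in J\}.\tag{1}$$

Suppose that the parameter follows a path $u(t)$, and that a point driven by a forcing path $w(t)$ is kept in $S(u(t))$ by normal reactions. Its motion is the *sweeping process* [19]

$$dx\in dw-N_{S(u(t))}(x(t)).\tag{2}$$

For constant $u$ this is the Skorokhod problem with normal reflection, and $w\mapsto x$ is the stop operator of hysteresis theory. The discrete version of (2) is the *catching-up scheme*

$$x_j=\Pi_{S(u_j)}(x_{j-1}+w_j-w_{j-1}),\qquad j=1,\dots,N,\tag{3}$$

where $\Pi$ is the Euclidean projector. Letting the forcing depend on the state gives the *reflected equation*

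$$dx\in\sigma(x)\,dz-N_{S(u(t))}(x(t)).\tag{4}$$

We call $(x,u)$ *feasible* if $x\in S(u)$, and write $I(x,u)=\{i\in I\cup J\mid f_i(x,u)=0\}$. We study (2), (3) and (4) under the following condition of Janin [15].

**Definition 1** The CRCQ holds at a feasible pair $(\bar x,\bar u)$ if this pair has a neighborhood on which the rank of $\{\nabla_xf_i(x,u),\ i\in K\}$ is constant for every $K\subset I(\bar x,\bar u)$.

The CRCQ covers affine systems and systems with linearly independent active gradients. It allows redundant constraints and sets without interior. Together with the Mangasarian-Fromovitz constraint qualification (MFCQ) and a second-order condition, it gives Lipschitz continuity of solutions of nonlinear programs [20], which can fail without it [21]. Lu [18] showed that under the CRCQ alone the sets (1) are prox-regular, have a Lipschitz-like property relative to their domain, and have a piecewise smooth projector; see [17] for applications to variational conditions. Those results describe one step of (3). To treat (2) and (4), one needs estimates for arbitrarily many steps whose lengths need not have a bounded sum.

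For the Skorokhod problem on convex domains, and on prox-regular domains with an interior cone condition, the standard estimate in the uniform norm has Hölder exponent $1/2$ [23,25]. On convex polyhedra it is Lipschitz [10]. In the norm of total variation, the solution map is continuous for prox-regular sets [16], and locally Lipschitz for smooth convex sets [4,8] and for polyhedra [9]. Work on intersections of smooth constraints has typically assumed positive linear independence of the active gradients [3], sometimes with diagonal dominance of their Gram matrix [6].

When $z$ has finite $p$-variation with $1<p<2$, as for fractional Brownian motion with Hurst index above $1/2$, the integral in (4) is a Young integral [26]. Solutions are known to exist on general domains [1,5], but the monotonicity argument that gives uniqueness for $p=1$ no longer applies. Falkowski and Słomiński [11] proved a Lipschitz estimate in $p$-variation, and hence uniqueness, for products of intervals. A smooth boundary can be flattened to reach that case. We know of no such result for general corners, even those of a convex polyhedron. For $p>2$, Gassiat [13] showed that uniqueness fails already on a half-plane.

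This paper shows that the CRCQ yields the Lipschitz estimate and uniqueness in the whole range $1\le p<2$, with no condition on angles, independence or interior points. Section 2 collects preliminary facts. Section 3 proves the estimate for (3), with a constant independent of $N$. Section 4 passes to (2), and Section 5 treats (4). In all these estimates the two solutions share the path $u$. Section 6 proves that the estimate characterizes the CRCQ for inequalities with nonzero active gradients and moving right-hand sides. It also shows that under the MFCQ uniqueness can fail for every $p>1$.

Throughout, $p\in[1,2)$ is fixed and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The tangent and normal cones $T_S$ and $N_S$ are those of [22]. For a sequence $g$ we write $\Delta g_j=g_j-g_{j-1}$. Statements about paths are made on $[0,1]$, and they apply with the same constants on any compact interval. We use the MFCQ only for $J=\emptyset$, where it asks for a vector having negative inner product with each active gradient.

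## 2 Preliminaries

This section recalls some facts about $p$-variation, defines solutions of (2), and records the consequences of the CRCQ that we need.

For a path or a finite sequence $g$, let

$$[g]_{s,t}=\sup\Big(\sum_l\|g(t_l)-g(t_{l-1})\|^p\Big)^{1/p},$$

where the supremum is over $s\le t_0<t_1<\dots\le t$. We write $[g]$ when $[s,t]$ is the whole domain, and $V_p$ for the continuous paths with $[g]<\infty$.

A *control* is a function $\omega\ge0$ with $\omega(s,\tau)+\omega(\tau,t)\le\omega(s,t)$ for $s\le\tau\le t$. The function $[g]^p_{s,t}$ is a control, and it is continuous if $g\in V_p$. For a continuous control and $\alpha>1$, the sums $\sum_l\omega(t_{l-1},t_l)^\alpha$ tend to zero with the mesh of the partition.

Because $p<2$, the Young-Loève inequality [12,26] gives a constant $c_p$ such that

$$\Big\|\sum_{j=s+1}^tF_j\,\Delta g_j-F_t(g_t-g_s)\Big\|\le c_p[F]_{s,t}[g]_{s,t}\tag{5}$$

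for sequences of matrices $F_j$ and vectors $g_j$. For $F,g\in V_p$ the Riemann sums converge, and (5) holds with $\int_s^tF\,dg$ in place of the sum.

We also use an elementary bound. Suppose that the domain of $g$ is split into consecutive disjoint blocks, and that on block $l$ both $\sup\|g\|$ and the $p$-variation of $g$ are at most $m_l$. Then

$$[g]^p\le(1+2^p)\sum_lm_l^p.\tag{6}$$

Indeed, an increment joining blocks $l\ne l'$ contributes at most $2^{p-1}(m_l^p+m_{l'}^p)$, and each block takes part in at most two such increments.

If $S(u)$ has no interior, the reaction $w-x$ in (2) can have unbounded variation. We therefore express its normality by duality.

**Definition 2** Let $u,w\in V_p$. A path $x\in V_p$ is a *solution* of (2) if $x(t)\in S(u(t))$ for all $t$, and

$$\int_s^t\langle\varphi,d(w-x)\rangle\le0\tag{7}$$

whenever $s<t$ and $\varphi$ is a $V_p$ path on $[s,t]$ with $\varphi(\tau)\in T_{S(u(\tau))}(x(\tau))$ for all $\tau$. It is a solution of (4), for $z\in V_p$, if it solves (2) with $w(t)=\int_0^t\sigma(x)\,dz$.

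Condition (7) holds if $w-x$ is absolutely continuous and its derivative is a nonnegative combination of active gradients. Proposition 1 below shows that Definition 2 agrees with the usual notion in the classical settings. Restrictions and concatenations of solutions are solutions.

For the local analysis, write $\xi=(x,u)$ and $a_i(\xi)=\nabla_xf_i(\xi)$, and fix a feasible pair $\bar\xi=(\bar x,\bar u)$ at which the CRCQ holds. Splitting each equation into two inequalities preserves the CRCQ, so we may take $J=\emptyset$. Put $I_0=I(\bar\xi)$. Let $\Omega$ be a closed ball of radius $\rho$ about $\bar\xi$ such that, on a neighborhood of $\Omega$, the ranks in Definition 1 are constant and $f_i<0$ for $i\notin I_0$.

For $G\subset I_0$, let $P_G(\xi)$ be the orthogonal projector onto the span of $\{a_i(\xi),\ i\in G\}$, and let $Q_G(\xi)$ be the complementary projector. Let $N_G(\xi)$ be the convex cone generated by the same vectors, and $T_G(\xi)$ its polar. By [18, Lemma 2 and Corollary 2], each feasible $\xi\in\Omega$ satisfies

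$$T_{S(u)}(x)=T_{I(\xi)}(\xi),\qquad N_{S(u)}(x)=N_{I(\xi)}(\xi).\tag{8}$$

The letter $C$ denotes constants that may change from line to line. They never depend on the length of a sequence.

**Lemma 1** *The following hold for $G\subset I_0$, $\xi\in\Omega$ and $v\in\mathbb R^n$.*

*(a) The maps $P_G$ and $Q_G$ are of class $C^2$ on $\Omega$.*

*(b) $\|P_G(\xi)v\|\le C\sum_{i\in G}|\langle a_i(\xi),v\rangle|$.*

*(c) Each $\nu\in N_G(\xi)$ equals $\sum_{i\in G}\lambda_ia_i(\xi)$ for some $\lambda\ge0$ with $\sum_i\lambda_i\le C\|\nu\|$. The multifunction $N_G$ is continuous on $\Omega$.*

*(d) The map $\xi\mapsto\Pi_{T_G(\xi)}(v)$ is Lipschitz on $\Omega$ with constant $C\|v\|$.*

*Proof* A subfamily of the gradients that is independent at one point of $\Omega$ is independent on all of $\Omega$, and uniformly so by compactness. Let the rows of $A(\xi)$ be a maximal independent subfamily of those indexed by $G$. Then $P_G=A^T(AA^T)^{-1}A$ on $\Omega$, which gives (a) and (b).

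Carathéodory's theorem represents $\nu$ by independent gradients, which gives the bound in (c). That bound makes $N_G$ outer semicontinuous, and inner semicontinuity is clear.

It follows that $\varphi(\xi)=\Pi_{T_G(\xi)}(v)=v-\Pi_{N_G(\xi)}(v)$ is continuous. Write $v-\varphi(\xi)=\sum_i\lambda_ia_i(\xi)$ with $\lambda\ge0$, and let $K$ be the support of $\lambda$. Complementarity gives $\varphi(\xi)=Q_K(\xi)v$. A continuous selection of finitely many Lipschitz functions on a convex set is Lipschitz with the largest of their constants [24, Proposition 4.1.2]. This proves (d). □

The next lemma is a form of the prox-regularity established in [18, Theorem 2].

**Lemma 2** *If $\rho$ is small enough, the following hold for feasible pairs $(x,u),(x',u')\in\Omega$ and normals $\nu\in N_{S(u)}(x)$, $\nu'\in N_{S(u')}(x')$.*

*(a) $\|x-x'\|\le C(\|x+\nu-x'\|+\|u-u'\|)$.*

*(b) If $u=u'$ and $\|\nu\|,\|\nu'\|\le\rho$, then $\|x-x'\|\le2\|(x+\nu)-(x'+\nu')\|$.*

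*Proof* For $i\in I(x,u)$ we have $f_i(x',u')\le f_i(x,u)$. Taylor's theorem, (8) and Lemma 1(c) give

$$\langle\nu,x'-x\rangle\le C_0\|\nu\|\,(\|u-u'\|+\|x-x'\|^2),\tag{9}$$

where $C_0$ remains valid when $\rho$ decreases. Take $4C_0\rho\le1$. Since $\|\nu\|^2=\langle\nu,x+\nu-x'\rangle+\langle\nu,x'-x\rangle$, we get

$$\|\nu\|\le\|x+\nu-x'\|+C_0\|u-u'\|+\tfrac12\|x-x'\|.$$

Together with $\|x-x'\|\le\|x+\nu-x'\|+\|\nu\|$, this gives (a). In case (b), applying (9) to both normals gives $\langle\nu-\nu',x-x'\rangle\ge-\frac12\|x-x'\|^2$, and the claim follows. □

From now on $\rho$ is fixed as in Lemma 2. It does not depend on $p$.

## 3 The catching-up scheme

The main result of this section is Theorem 1, on which Sections 4 and 5 rest.

Let $x_j,u_j,w_j$, $0\le j\le N$, be sequences, and put $\xi_j=(x_j,u_j)$ and $k=w-x$. We call $x$ a *discrete trajectory* with data $(x_0,u,w)$ if each $\xi_j$ is a feasible point of $\Omega$ and $\Delta k_j\in N_{S(u_j)}(x_j)$ for $j\ge1$. By Lemma 2(a), a discrete trajectory satisfies

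$$\|\Delta x_j\|\le C(\|\Delta u_j\|+\|\Delta w_j\|).\tag{10}$$

The data are *$r$-admissible* if $x_0\in S(u_0)$ and

$$\|\xi_0-\bar\xi\|\le r,\qquad[u]+[w]\le r,\qquad\operatorname{dist}(\bar x,S(u_j))\le r\ \text{ for all }j.$$

The last requirement is needed because the CRCQ allows $S(u)$ to be empty for $u$ near $\bar u$. We use the same definition for paths $u,w\in V_p$.

**Theorem 1** *Assume that the CRCQ holds at $\bar\xi$. There exist $r>0$ and $L\ge1$, independent of $N$, with the following properties.*

*(a) For $r$-admissible data the projections in (3) are unique, and they define the only discrete trajectory with these data. For all $s\le t$ it satisfies*

$$[x]_{s,t}\le L([u]_{s,t}+[w]_{s,t}).\tag{11}$$

*(b) The trajectories $x,x'$ with $r$-admissible data $(x_0,u,w)$ and $(x_0',u,w')$ satisfy*

$$[x-x']\le L(\|x_0-x_0'\|+[w-w']).\tag{12}$$

We need two lemmas. Given sets $K_1,\dots,K_N\subset I_0$, write

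$$G(s,t)=K_{s+1}\cup\dots\cup K_t,\qquad G(s,s)=\emptyset.$$

For a discrete trajectory we always take $K_j=I(\xi_j)$. The first lemma adapts the induction behind the oscillation inequalities for polyhedra in [2,7].

**Lemma 3** *There exist $r_0>0$ and $L$ such that (11) holds for every discrete trajectory with $[u]+[w]\le r_0$.*

*Proof* Take $r_0\le1$ and write $\eta_{s,t}=[u]_{s,t}+[w]_{s,t}$. Fix $s<t$ and put $\varepsilon=\eta_{s,t}+[x]_{s,t}^2$. Let $s\le s'\le t'\le t$ and $G=G(s',t')$. By (8), $Q_G(\xi_j)\Delta k_j=0$ for $s'<j\le t'$. Hence (5) and Lemma 1(a) give

$$\|Q_G(\xi_{t'})(x_{t'}-x_{s'})\|\le[w]_{s,t}+C[\xi]_{s,t}[k]_{s,t}\le C\varepsilon.\tag{13}$$

We show by induction on $|G|$ that $\|x_{t'}-x_{s'}\|\le C\varepsilon$. For $G=\emptyset$ this is (13). Otherwise let $i\in G$, and let $j$ and $j'$ be the first and last indices in $(s',t']$ at which $i$ is active. The sets $G(s',j-1)$ and $G(j',t')$ do not contain $i$. The induction hypothesis and (10) therefore give

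$$\|\xi_j-\xi_{s'}\|+\|\xi_{t'}-\xi_{j'}\|\le C\varepsilon.$$

Since $f_i(\xi_j)=f_i(\xi_{j'})=0$, both $|f_i(\xi_{s'})|$ and $|f_i(\xi_{t'})|$ are at most $C\varepsilon$. Taylor's theorem and $\|x_{t'}-x_{s'}\|^2\le\varepsilon$ then give $|\langle a_i(\xi_{t'}),x_{t'}-x_{s'}\rangle|\le C\varepsilon$. Lemma 1(b) and (13) complete the induction.

Thus $\|x_t-x_s\|\le C(\eta_{s,t}+[x]_{s,t}^2)$ for all $s<t$. Summing $p$th powers over partitions, we obtain

$$[x]_{s,t}\le C_1(\eta_{s,t}+[x]_{s,t}^2).$$

Now fix $s$ and increase $t$. If $[x]_{s,t-1}\le2C_1\eta_{s,t-1}$, then (10) gives $[x]_{s,t}\le(2C_1+C)r_0$, which is at most $1/(2C_1)$ for small $r_0$. The last display then gives $[x]_{s,t}\le2C_1\eta_{s,t}$. □

The second lemma concerns perturbed products of projections onto moving subspaces, taken in an arbitrary order. For fixed subspaces, $p=1$ and no perturbation, it reduces to the absolute convergence of such products; see [14], and [9] for the related result on polyhedra. Cutting time into blocks in which every index occurs is a standard device in that subject.

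**Lemma 4** *Let $\xi_j\in\Omega$ and $\zeta_j\in\mathbb R^n$ for $0\le j\le N$, and let $K_1,\dots,K_N\subset I_0$. Let $\omega$ be a control and put $\varepsilon=\omega^{1/p}$. Suppose that*

*(i) $P_{K_j}(\xi_j)\zeta_j=0$ for $j\ge1$;*

*(ii) $\|Q_G(\xi_t)(\zeta_t-\zeta_s)\|\le\varepsilon(s,t)$ whenever $s\le t$ and $G(s,t)\subset G\subset I_0$;*

*(iii) $\|\xi_t-\xi_s\|\max_j\|\zeta_j\|\le\varepsilon(s,t)$ whenever $s\le t$.*

*Then $[\zeta]\le C(\|\zeta_0\|+\varepsilon(0,N))$.*

*Proof* By (iii) and Lemma 1(a), when a projector is applied to some $\zeta_j$, its base point can be moved among $\xi_s,\dots,\xi_t$ at a cost of $C\varepsilon(s,t)$. We use this without further comment.

We prove by induction on $|G|$ that there exist $\gamma<1$ and $C$ such that, whenever $G(s,t)=G$,

$$\|P_G(\xi_t)\zeta_t\|\le\gamma\|P_G(\xi_s)\zeta_s\|+C\varepsilon(s,t),\tag{14}$$

$$[\zeta]_{s,t}\le C(\|P_G(\xi_s)\zeta_s\|+\varepsilon(s,t)).\tag{15}$$

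The lemma follows from (15) on $[0,N]$. For $G=\emptyset$, (14) is trivial and (15) follows from (ii).

Let $G\ne\emptyset$, and suppose that both inequalities hold for its proper subsets, with a common $\gamma_0\in(0,1)$. Define $s=s_0<s_1<\dots<s_M\le t$ by letting $s_l$ be the first index with $G(s_{l-1},s_l)=G$, and stopping when $G(s_M,t)\ne G$. Then $M\ge1$. Put $s_{M+1}=t$ and

$$d_l=\|P_G(\xi_{s_l})\zeta_{s_l}\|,\qquad\varepsilon_l=\varepsilon(s_{l-1},s_l).$$

First, consider a block $[s',t']=[s_{l-1},s_l]$ with $l\le M$. Let $H=G(s',t'-1)$ and $K=K_{t'}$, so that $H\ne G$ and $H\cup K=G$. Evaluate all projectors at $\xi_{t'}$, and note that $P_G$ commutes with $P_H$ and $P_K$. Put $\alpha=P_G\zeta_{s'}$ and $\beta=P_G\zeta_{t'-1}$. By (14) for $H$ and by (ii),

$$\|P_H\beta\|\le\gamma_0\|P_H\alpha\|+C\varepsilon_l,\qquad\|Q_H(\beta-\alpha)\|\le C\varepsilon_l.$$

Hence there is a vector $\tilde\beta$ with

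$$\|\tilde\beta-\beta\|\le C\varepsilon_l,\qquad Q_H\tilde\beta=Q_H\alpha,\qquad\|P_H\tilde\beta\|\le\gamma_0\|P_H\alpha\|.$$

In particular, $\|\beta\|\le d_{l-1}+C\varepsilon_l$. By (i) and (ii), $\|\zeta_{t'}-Q_K\zeta_{t'-1}\|\le\varepsilon_l$, so $d_l\le\|Q_K\tilde\beta\|+C\varepsilon_l$. Orthogonality gives

$$\|\alpha\|^2-\|Q_K\tilde\beta\|^2\ge(1-\gamma_0^2)\|P_H\alpha\|^2+\|P_K\tilde\beta\|^2.$$

On the other hand, Lemma 1(b) and $\|\alpha-\tilde\beta\|\le2\|P_H\alpha\|$ give

$$\|\alpha\|\le C(\|P_H\alpha\|+\|P_K\alpha\|)\le C(3\|P_H\alpha\|+\|P_K\tilde\beta\|).$$

Therefore $\|Q_K\tilde\beta\|\le\gamma\|\alpha\|$ for a constant $\gamma<1$, and

$$d_l\le\gamma d_{l-1}+C\varepsilon_l,\qquad1\le l\le M.\tag{16}$$

On the final block $[s_M,t]$, the same construction with $H=G(s_M,t)$ and $\beta=P_G\zeta_t$ gives $d_{M+1}\le d_M+C\varepsilon_{M+1}$. Iterating (16) now proves (14).

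Next, taking $\ell^p$ norms in (16) and using $\sum_l\varepsilon_l^p\le\omega(s,t)$, we get

$$\sum_{l=1}^{M+1}(d_{l-1}+\varepsilon_l)^p\le C(d_0^p+\omega(s,t)).\tag{17}$$

The $p$-variation of $\zeta$ on block $l$ is at most $C(d_{l-1}+\varepsilon_l)$. This follows from (15) for $H$, together with the bound $\|\Delta\zeta_{t'}\|\le\|\beta\|+\varepsilon_l$ for the last step when $l\le M$. So on block $l$ the sequence $P_G(\xi_j)\zeta_j$ has supremum norm and $p$-variation at most $C(d_{l-1}+\varepsilon_l)$. By (6) and (17), its $p$-variation on $[s,t]$ is at most $C(d_0+\varepsilon(s,t))$.

Finally, (ii) and (iii) show that $Q_G(\xi_j)\zeta_j$ has $p$-variation at most $C\varepsilon(s,t)$ on $[s,t]$. Adding the two sequences proves (15). □

*Proof (of Theorem 1)* Let the data be $r$-admissible with $r\le r_0$, and suppose that $x_0,\dots,x_{j-1}$ is a discrete trajectory. By Lemma 3, the point $x_{j-1}+\Delta w_j$ is within $Cr$ of $\bar x$. By admissibility, so is each of its nearest points in $S(u_j)$. For small $r$, each nearest point therefore extends the trajectory. By (10), every extension has $\|\Delta k_j\|\le Cr\le\rho$, so Lemma 2(b) shows that there is only one. This proves (a).

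For (b), decrease $r$ so that (a) holds for $4r$-admissible data and $4r\le\rho$. Put $h=w'-w$, and for $\theta\in[0,1]$ let

$$w^\theta=w+\theta h,\qquad x_0^\theta=\Pi_{S(u_0)}(x_0+\theta(x_0'-x_0)).$$

The data $(x_0^\theta,u,w^\theta)$ are $4r$-admissible. Let $x^\theta$ be their trajectory, so that $x^0=x$ and $x^1=x'$. By Lemma 2(b), $x_0^\theta$ is well defined and each $x_j^\theta$ is Lipschitz in $\theta$.

Fix $\theta\in(0,1)$ at which all the derivatives $\zeta_j=dx_j^\theta/d\theta$ exist. Then $\|\zeta_0\|\le2\|x_0-x_0'\|$. Write $\xi_j$, $k_j$ and $K_j$ for the quantities belonging to $x^\theta$, and put $Z=\|\zeta_0\|+[\zeta]$. We verify the hypotheses of Lemma 4.

For $i\in K_j$, the function $\theta'\mapsto f_i(x_j^{\theta'},u_j)$ has a maximum at $\theta$. Hence $\langle a_i(\xi_j),\zeta_j\rangle=0$, which is (i).

Let $K_j\subset G\subset I_0$. For parameters near $\theta$ the active set at step $j$ is contained in $K_j$, so the identity $Q_G(\xi_j)\Delta k_j=0$ persists. Differentiating it gives

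$$Q_G(\xi_j)\Delta\zeta_j=Q_G(\xi_j)\Delta h_j+F_j\Delta k_j,\tag{18}$$

where $F_j$ is the derivative of $Q_G$ at $\xi_j$ in the direction $(\zeta_j,0)$. Thus curvature enters only through the total reaction $k$, and no bound on sums of multipliers is required.

By (11), $[\xi]_{s,t}$ and $[k]_{s,t}$ are at most $C([u]_{s,t}+[w^\theta]_{s,t})$. Lemma 1(a) then gives $\max_j\|F_j\|+[F]\le CZ$. For $G\supset G(s,t)$, sum (18) over $s<j\le t$ and apply (5) to each of the three sums. The result is

$$\|Q_G(\xi_t)(\zeta_t-\zeta_s)\|\le C[h]_{s,t}+CZ([u]_{s,t}+[w^\theta]_{s,t}).$$

Hence (ii) and (iii) hold for the control

$$\omega(s,t)=C\big([h]_{s,t}^p+Z^p[u]_{s,t}^p+Z^p[w^\theta]_{s,t}^p\big).$$

Lemma 4 yields $Z\le C(\|\zeta_0\|+[h]+rZ)$. Since $Z$ is finite, a further reduction of $r$ gives $[\zeta]\le C(\|x_0-x_0'\|+[h])$. Integrating over $\theta$ proves (12). □

## 4 Continuous inputs

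This section transfers Theorem 1 to (2), first near $\bar\xi$ and then on compact sets. The link is a description of solutions by their increments. For a feasible path $\xi=(x,u)$ in $\Omega$, let $G[s,t]$ be the set of indices that are active at some time in $[s,t]$.

**Lemma 5** *Let $x,u,w\in V_p$, let $\xi=(x,u)$ be feasible with values in $\Omega$, and put $k=w-x$. If $x$ solves (2), then for all $s<t$*

$$\operatorname{dist}\big(k(t)-k(s),N_{G[s,t]}(\xi(t))\big)\le C[\xi]_{s,t}[k]_{s,t}.\tag{19}$$

*The same holds for discrete trajectories, with $G(s,t)$ in place of $G[s,t]$. Conversely, if the left side of (19) is at most $\omega(s,t)^{2/p}$ for a continuous control $\omega$ and all $s<t$, then $x$ solves (2).*

*Proof* Let $G=G[s,t]$. The distance in (19) is the maximum of $\langle v,k(t)-k(s)\rangle$ over $v\in T_G(\xi(t))$ with $\|v\|\le1$. For such $v$, put $\varphi(\tau)=\Pi_{T_G(\xi(\tau))}(v)$. By (8) and Lemma 1(d), $\varphi$ is allowed in (7), and $[\varphi]_{s,t}\le C[\xi]_{s,t}$. Since $\varphi(t)=v$, (5) and (7) give (19). In the discrete case, use $\langle\varphi_j,\Delta k_j\rangle\le0$ instead of (7).

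For the converse, let $\varphi$ be as in Definition 2. Enlarge $\omega$ so that it dominates the controls of $\xi$, $k$ and $\varphi$, and allow constants to depend on $\varphi$. On a subinterval $[s',t']$, Lemma 1(c) gives

$$k(t')-k(s')=\sum_{i\in G[s',t']}\lambda_ia_i(\xi(t'))+e,$$

with $\lambda\ge0$, $\sum_i\lambda_i\le C\omega(s',t')^{1/p}$ and $\|e\|\le\omega(s',t')^{2/p}$. Each index $i$ in this sum satisfies $\langle a_i(\xi),\varphi\rangle\le0$ somewhere in $[s',t']$, so $\langle a_i(\xi(t')),\varphi(t')\rangle\le C\omega(s',t')^{1/p}$. Consequently,

$$\langle\varphi(t'),k(t')-k(s')\rangle\le C\omega(s',t')^{2/p}.$$

Since $2/p>1$, passing to the limit in Riemann sums proves (7). □

**Theorem 2** *Assume that the CRCQ holds at $\bar\xi$. There exist $r>0$ and $L\ge1$ such that, for all $r$-admissible data $(x_0,u,w)$ with $u,w\in V_p$, problem (2) has exactly one solution with $x(0)=x_0$. It is the uniform limit of the catching-up approximations as the mesh tends to zero, and it satisfies (11). Two such solutions with the same $u$ satisfy (12).*

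*Proof* Fix $q\in(p,2)$. Choose $r$ so that Theorem 1 applies to $2r$-admissible data for both exponents $p$ and $q$, with a common constant $L$, and so that $(2+L)r<\rho$. Recall that the $q$-variation never exceeds the $p$-variation.

We start with existence. Apply (3) to the values of $u$ and $w$ along partitions whose mesh tends to zero. By (11), the piecewise linear interpolants are equicontinuous. Every subsequential limit $x$ is feasible, has $(x,u)$ in $\Omega$, and satisfies (11). An index outside $G[s,t]$ is eventually inactive for the approximations on a neighborhood of $[s,t]$. So the discrete form of (19) passes to the limit, with right side $C([u]_{s,t}+[w]_{s,t})^2$. By Lemma 5, $x$ is a solution.

Next, let $x$ be any solution with $r$-admissible data and with $\xi=(x,u)$ in $\Omega$. We claim that for each $\varepsilon\in(0,r)$ there is a finite set $D$ of times with the following property: on every partition containing $D$, the catching-up sequence differs from $x$ by at most $L\varepsilon$ at the nodes.

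To prove the claim, take a partition $(\tau_l)$. Let $\omega_l$ be the value of the control $[\xi]_{s,t}^p+[k]_{s,t}^p$ on $[\tau_{l-1},\tau_l]$. For each $i\in G[\tau_{l-1},\tau_l]$, choose a time $\tau_{l,i}$ in this interval at which $i$ is active. By (19), Lemma 1(c) and the Lipschitz continuity of $a_i$,

$$k(\tau_l)-k(\tau_{l-1})=\sum_i\nu_{l,i}+e_l,\qquad\sum_i\|\nu_{l,i}\|\le C\omega_l^{1/p},\qquad\|e_l\|\le C\omega_l^{2/p},$$

where $\nu_{l,i}$ is a nonnegative multiple of $a_i(\xi(\tau_{l,i}))$. Define

$$\tilde k(t)=\sum_{\tau_{l,i}\le t}\nu_{l,i},\qquad g(t)=\tilde k(t)-k(t)+k(0)+\sum_{l\ge1,\ \tau_l\le t}e_l.$$

Then $g(1)=0$, and for $t\in[\tau_{l-1},\tau_l)$ we have

$$g(t)=\sum_{i:\ \tau_{l,i}\le t}\nu_{l,i}-\big(k(t)-k(\tau_{l-1})\big).$$

By (6) with exponent $q$, the $q$-variation of $\tilde k-k$ is at most

$$C\Big(\sum_l\omega_l^{q/p}\Big)^{1/q}+C\sum_l\omega_l^{2/p}.$$

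Choose $(\tau_l)$ so fine that this is less than $\varepsilon$, and let $D$ consist of the times $\tau_{l,i}$. On any partition containing $D$, the values of $x$ form a discrete trajectory for the forcing $\tilde w=x+\tilde k$. Since $\tilde w-w=\tilde k-k$, Theorem 1 with exponent $q$ proves the claim.

Now take two such solutions with the same $u$, and a finite set $E$ of times. Choose a partition containing $E$ and the sets $D$ of both solutions. Apply Theorem 1(b) with exponent $p$ to the two catching-up sequences, restrict them to $E$, and let $\varepsilon\to0$. Taking the supremum over $E$ gives (12). In particular, solutions in $\Omega$ are unique, so the whole sequence of approximations converges.

Finally, no solution with $r$-admissible data leaves $\Omega$. Up to the first time at which it reached the boundary, it would agree with the solution constructed above, which satisfies $\|\xi-\bar\xi\|\le(2+L)r<\rho$. □

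The restriction to a common $u$ cannot be removed, even for affine constraints. Let $S(u)=[0,u]$ and $x_0=w(0)=0$, and let $w$ oscillate in $[0,\varepsilon]$ with $[w]=r$. The solution is $0$ for $u\equiv0$ and $w$ for $u\equiv\varepsilon$, however small $\varepsilon$ is.

The next theorem removes the smallness assumptions. We say that a solution *lies in* a set $\Gamma$ if $(x(t),u(t))\in\Gamma$ for all $t$.

**Theorem 3** *Let $\Gamma$ be a compact set of feasible pairs at each of which the CRCQ holds.*

*(a) There exist $\delta>0$ and $L_0$ such that every solution of (2) lying in $\Gamma$ satisfies (11), with constant $L_0$, whenever $[u]_{s,t}+[w]_{s,t}\le\delta$.*

*(b) For each $R>0$ there exists $L$ such that (12) holds for any two solutions lying in $\Gamma$ that have the same $u$ and satisfy $[u],[w],[w']\le R$.*

*(c) Let $u\in V_p$. Suppose that the sets $S(u(t))$ are nonempty and continuous in $t$ for the Hausdorff distance, and that $S(u(t))\times\{u(t)\}\subset\Gamma$ for all $t$. Then (2) has exactly one solution for each $x_0\in S(u(0))$ and $w\in V_p$.*

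*Proof* Cover $\Gamma$ by finitely many balls with centers $\xi_c=(x_c,u_c)\in\Gamma$ and radii $r_c/2$, where $r_c$ and $L_c$ are the constants of Theorem 2 at $\xi_c$. Put $L_0=\max_cL_c$ and $\delta=\min_cr_c/(4L_0)$.

Suppose that $[u]_{s,t}+[w]_{s,t}\le\delta$, and choose $c$ with $\|\xi(s)-\xi_c\|\le r_c/2$. As long as $\|x-x_c\|\le r_c$ on $[s,\tau]$, the data on that interval are $r_c$-admissible, and (11) gives $\|x(\tau)-x_c\|\le3r_c/4$. By continuity, the data are $r_c$-admissible on all of $[s,t]$. This proves (a).

For (b), split $[0,1]$ into $M\le1+3(2R/\delta)^p$ intervals on each of which $u$, $w$ and $w'$ have $p$-variation at most $\delta/2$. If $\|x-x'\|\le\delta$ at the start of an interval, then both sets of data are admissible at the same center, and (12) holds on that interval with constant $L_0$. Put $d=\|x_0-x_0'\|+[w-w']$. If $(1+L_0)^Md\le\delta$, induction over the intervals gives $[x-x']\le(1+L_0)^Md$. Otherwise (a) gives

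$$[x-x']\le2ML_0\delta\le2ML_0(1+L_0)^Md.$$

For (c), split $[0,1]$ into intervals on which $[u]_{s,t}+[w]_{s,t}\le\delta$ and the sets $S(u(\tau))$ are within Hausdorff distance $\delta$ of each other. On each interval, every feasible initial point gives admissible data at some center. Concatenate the solutions given by Theorem 2. Uniqueness follows from (b). □

We close this section by comparing Definition 2 with the classical definitions.

**Proposition 1** *Let $x,u,w\in V_p$, suppose that $(x(t),u(t))$ is feasible and satisfies the CRCQ for each $t$, and put $k=w-x$.*

*(a) If $k$ has bounded variation, then $x$ solves (2) if and only if $dk/d|k|\in N_{S(u)}(x)$ almost everywhere for the variation measure $|k|$.*

*(b) Let $x$ solve (2). Then $k$ has bounded variation if $u$ and $w$ do, and also if $J=\emptyset$ and the MFCQ holds along the path.*

*Proof* The assertions are local in time, so we may work in a ball $\Omega$.

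In (a), sufficiency follows from (8). For necessity, let $G\subset I_0$ and let $v$ range over a countable dense subset of $\mathbb R^n$. The path $\varphi=\Pi_{T_G(\xi)}(v)$ is allowed in (7) on each compact interval in the relatively open set $\{t\mid I(\xi(t))\subset G\}$. Hence $\langle\varphi,dk/d|k|\rangle\le0$ almost everywhere on that set. Taking $G=I(\xi(t))$ and using (8) proves (a).

The first case of (b) follows from Theorem 3(a). In the second, there is locally a vector $e$ with $\langle a_i,e\rangle\le-\|a_i\|$ for all active $i$. The constant paths $e+v$ with $\|v\|\le1$ are then allowed in (7). This gives $\|k(t)-k(s)\|\le-\langle e,k(t)-k(s)\rangle$, and the right side telescopes. □

## 5 Reflected Young equations

With Theorem 3 available, the usual contraction argument for Young equations applies to (4), as it does in [11] for products of intervals. A drift term can be included by taking time as one component of $z$.

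**Theorem 4** *Let $\sigma:\mathbb R^n\to\mathbb R^{n\times d}$ be of class $C^2$, and let $\Gamma$ be a compact set of feasible pairs at each of which the CRCQ holds.*

*(a) For each $R>0$ there exists $L$ with the following property. If $x$ and $x'$ lie in $\Gamma$ and solve (4) with the same $u$ and with drivers $z$ and $z'$, where $[u],[z],[z']\le R$, then*

$$[x-x']\le L(\|x(0)-x'(0)\|+[z-z']).$$

*(b) If $u$ satisfies the hypotheses of Theorem 3(c), then (4) has exactly one solution for each $x_0\in S(u(0))$ and $z\in V_p$.*

*Proof* Here constants may also depend on $\sigma$ and $\Gamma$. Consider paths $x,x'$ in a fixed ball with $[x]_{s,t},[x']_{s,t}\le1$, and put $w=\int\sigma(x)\,dz$ and $w'=\int\sigma(x')\,dz'$. The identity

$$\sigma(x)-\sigma(x')=\int_0^1\nabla\sigma(x'+\theta(x-x'))(x-x')\,d\theta$$

bounds the supremum norm and the $p$-variation of $\sigma(x)-\sigma(x')$ on $[s,t]$ by $C(\|x(s)-x'(s)\|+[x-x']_{s,t})$. Hence (5) gives

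$$\begin{aligned}[w]_{s,t}&\le C[z]_{s,t},\\ [w-w']_{s,t}&\le C[z]_{s,t}\big(\|x(s)-x'(s)\|+[x-x']_{s,t}\big)+C[z-z']_{s,t}.\end{aligned}\tag{20}$$

Let $u$, $z$ and $z'$ have $p$-variation at most $\delta'$ on $[s,t]$, where $\delta'$ is a small constant, and let $x,x'$ be solutions lying in $\Gamma$. As long as $[x]_{s,\tau}\le1$, (20) and Theorem 3(a) give $[x]_{s,\tau}\le C\delta'\le1/2$. By continuity this bound holds up to $t$, and likewise for $x'$. Theorem 3(b) and (20) now give

$$[x-x']_{s,t}\le C\big(\|x(s)-x'(s)\|+[z-z']_{s,t}\big)+C\delta'[x-x']_{s,t}.$$

For small $\delta'$ the last term can be absorbed. The interval $[0,1]$ is the union of at most $1+3(R/\delta')^p$ such intervals, and (a) follows.

For (b), fix one of these intervals and a point $x_s\in S(u(s))$. The paths $x\in V_p$ with $x(s)=x_s$ and $[x]_{s,t}\le1$ form a complete metric space. Map $x$ to the solution of (2) that starts at $x_s$ and has forcing $\int\sigma(x)\,dz$. By Theorem 3 and (20), for small $\delta'$ this map is a contraction of the space into itself. Concatenating the fixed points gives a solution, and (a) gives uniqueness. □

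Uniqueness needs neither boundedness nor continuity of the sets. If the CRCQ holds at every feasible pair $(x,u(t))$, apply (a) with $\Gamma$ equal to the union of the ranges of two solutions. In particular, Theorem 4 applies path by path to fractional Brownian motion with Hurst index above $1/2$, with no nondegeneracy assumption on $\sigma$.

## 6 The role of the CRCQ

In this section the CRCQ is no longer assumed. We first show that it is necessary for the estimate of Theorem 2 when the right-hand sides are allowed to move. For $J=\emptyset$, let

$$\hat S(u,b)=\{x\in\mathbb R^n\mid f_i(x,u)\le b_i,\ i\in I\}.$$

This is a system of the form (1) with parameter $(u,b)$. Admissibility for it refers to the point $(\bar x,(\bar u,0))$.

**Theorem 5** *Let $J=\emptyset$, let $\bar\xi$ be feasible, and suppose that $a_i(\bar\xi)\ne0$ for each $i\in I(\bar\xi)$. For every $p\in[1,2)$ the following are equivalent.*

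*(a) The CRCQ holds at $\bar\xi$.*

*(b) There exist $r>0$ and $L$ such that (12) holds for any two solutions of the sweeping process over $\hat S$ that have $r$-admissible data and the same path $(u,b)$.*

*Proof* The two systems have the same gradients with respect to $x$, so (a) implies (b) by Theorem 2.

Suppose that (a) fails. By lower semicontinuity of rank, some $K\subset I(\bar\xi)$ has gradients that are dependent at $\bar\xi$ and independent along a sequence tending to $\bar\xi$. Passing to a subset, we may assume that every proper subfamily is independent at $\bar\xi$. Since no active gradient vanishes, $K$ contains two indices, say $1$ and $2$. Put $H=K\setminus\{1,2\}$.

Near $\bar\xi$, the components of $a_1$ and $a_2$ orthogonal to the gradients indexed by $H$ are

$$g_i=a_i-\sum_{l\in H}\gamma_{il}a_l,\qquad i=1,2,$$

where the $\gamma_{il}$ are $C^2$ functions bounded in absolute value by some $c$. The vectors $g_1$ and $g_2$ are nonzero. They are parallel at $\bar\xi$, but not along the sequence. We can therefore fix $\xi^*=(x^*,u^*)$, arbitrarily close to $\bar\xi$, at which the lines they span form an arbitrarily small angle $\vartheta>0$.

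Set $u\equiv u^*$ and omit it from the notation. Near $x^*$ the equations $f_l(x)=f_l(x^*)$, $l\in H$, define a manifold $\mathcal M$, and $g_i$ is the gradient of $f_i$ on $\mathcal M$. Let $v$ be a unit vector in the span of $g_1(x^*)$ and $g_2(x^*)$ that is orthogonal to $g_2(x^*)$. For small $\eta>0$, take $x_0=x^*$ and a point $x_0'\in\mathcal M$ with $x_0'=x^*+\eta v+O(\eta^2)$.

Fix $N$, and move the two points in $N$ stages, using $i=1,2,1,\dots$ in turn. In a stage with index $i$, the point with the larger value of $f_i$ follows the vector field $-g_i$ until the two values agree, while the other point rests. Both points stay on $\mathcal M$, and each stage lasts a time $O(\eta)$. Here and below, the constants in $O(\cdot)$ may depend on $\xi^*$ and $N$. Define

$$b_l=\max\{f_l(x),f_l(x')\}\ \text{ for }l\in I(\bar\xi),\qquad\dot w=c\sum_{l\in H}a_l(x),\qquad\dot w'=c\sum_{l\in H}a_l(x'),$$

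and $b_l=0$ for the other indices.

Both paths are feasible, and the constraints in $H$ are active for both. In a stage with index $i$, the reaction on the resting point is $c\sum_{l\in H}a_l$. The reaction on the moving point is $a_i+\sum_{l\in H}(c-\gamma_{il})a_l$, and constraint $i$ is active there. Thus $x$ and $x'$ are solutions. The paths $b,w,w'$ have total variation $O(\eta)$, and $[w-w']=O(\eta^2)$. For any given $r$, the data are $r$-admissible if $\xi^*$ is close to $\bar\xi$ and $\eta$ is small.

Up to errors $O(\eta^2)$, a stage with index $i$ changes $x'-x$ by a multiple of $g_i(x^*)$ and leaves it orthogonal to $g_i(x^*)$. So the difference undergoes alternating projections between two lines at angle $\vartheta$. Its increment in stage $j$ has norm $\eta\sin\vartheta\cos^{j-1}\vartheta+O(\eta^2)$. If (b) held, then letting $\eta\to0$ and afterwards $N\to\infty$ would give

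$$L^p\ge\frac{\sin^p\vartheta}{1-\cos^p\vartheta}\ge(\sin\vartheta)^{p-2}.$$

This is impossible for small $\vartheta$, because $p<2$. □

Theorem 5 concerns the Lipschitz estimate; it does not say that every failure of the CRCQ destroys uniqueness. Our last result shows that a failure at a single point can do so, even for a fixed convex set satisfying the MFCQ. As in [13], the difference of two solutions grows by resonance with the driver. Here the constraints rotate that difference, which allows a much more regular driver.

Identify $\mathbb R^5$ with $\mathbb C\times\mathbb C\times\mathbb R$, write $X^*$ for the complex conjugate, and let

$$S=\{(X_1,X_2,y)\mid\tfrac12|X_1|^2-y\le0,\ \ \tfrac12|X_2|^2-y\le0\},\qquad B(X_1,X_2,y)=(X_1^*,X_2^*,0).$$

The two gradients are $(X_1,0,-1)$ and $(0,X_2,-1)$. So the MFCQ holds on all of $S$, and the active gradients are independent except at the origin.

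**Theorem 6** *There exist a $C^\infty$ function $g:[0,1]\to\mathbb R^5$ and a function $z:[0,1]\to\mathbb R$, Hölder continuous with every exponent less than one, such that*

$$dx\in g(t)\,dt+Bx\,dz-N_S(x),\qquad x(0)=0,\tag{21}$$

*has two distinct $C^\infty$ solutions. In particular, for each $p\in(1,2)$, Theorem 4(a) is false with the MFCQ in place of the CRCQ.*

*Proof* For $t\in(0,1]$ put $\psi(t)=\exp(t^{-1/2})$ and $\mu(t)=2t^{-1/2}/\psi(t)$. Then $t^{-2}=-\mu\dot\psi$. The function $\mu$ is increasing and tends to zero faster than every power of $t$ as $t\downarrow0$. The second mean value theorem gives

$$\Big|\int_s^t\tau^{-2}\cos(j\psi(\tau))\,d\tau\Big|\le2\mu(t),\qquad0<s<t\le1,\quad j=1,2.\tag{22}$$

Hence the improper integral

$$z(t)=\int_0^t\tau^{-2}\cos\psi(\tau)\,d\tau$$

exists. To check its regularity, let $\varepsilon\in(0,1/2)$ and $h=t-s>0$. If $s\ge h^\varepsilon$, then $|z(t)-z(s)|\le h^{1-2\varepsilon}$. Otherwise $t\le2h^\varepsilon$, and (22) gives $|z(t)-z(s)|\le C_\varepsilon h$. So $z$ is Hölder continuous with every exponent less than one, and it has finite $p$-variation for every $p>1$.

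Next, define

$$A(t)=\exp\Big(-t-\int_t^1\tau^{-2}\cos^2\psi(\tau)\,d\tau\Big),\qquad D=Ae^{\mathrm i\psi/2},$$

$$X_1=D^*\dot z-\dot D,\qquad X_2=X_1-D,\qquad y=\tfrac12|X_1|^2,\qquad\gamma=\dot X_2-X_2^*\dot z.$$

By (22) with $j=2$, we have $A(t)\le Ce^{-1/(2t)}$. Each derivative of $D$, $X_1$, $X_2$, $y$ and $\gamma$ is bounded by $A(t)$ times a polynomial in $1/t$ and $\psi(t)$. These functions therefore extend to $C^\infty$ functions on $[0,1]$ that vanish to infinite order at $0$. The same holds for $X_1^*\dot z$ and $X_2^*\dot z$.

Since $\dot A/A=\dot z\cos\psi-1$, we have

$$\operatorname{Re}(X_1D^*)=A^2\dot z\cos\psi-A\dot A=A^2,$$

and hence $|X_2|^2=|X_1|^2-A^2$. Thus $x=(X_1,X_2,y)$ lies in $S$, with the first constraint active. Moreover,

$$\dot X_1=\dot X_2+\dot D=\gamma+X_1^*\dot z-X_1.$$

With $g=(\gamma,\gamma,\dot y-1)$ we obtain

$$\dot x=g+Bx\,\dot z-(X_1,0,-1)\qquad\text{on }(0,1].$$

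The last vector is the gradient of the active constraint. The Young integral $\int_s^tBx\,dz$ equals $\int_s^tBx\,\dot z\,d\tau$ for $s>0$, and by continuity also for $s=0$. So $x$ solves (21).

Finally, $S$, $B$ and $g$ are invariant under the exchange of $X_1$ and $X_2$. Therefore $(X_2,X_1,y)$ also solves (21). It differs from $x$ at every $t>0$, because $X_1-X_2=D\ne0$. □
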